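# On the limits of bottom-up design for $\mathcal L_\infty$ string stability of nonlinear heterogeneous platoon systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study platoons of $n$-th order integrator vehicles, $n\ge2$, in which each vehicle passes a contraction test in its own constant Euclidean metric, with coupling ratio $\rho<1$. Suppose that the metrics are uniformly bounded, have bounded distortion, and have time scales differing by at most a factor $R$ between neighbors. We prove that the largest ratio guaranteeing $\mathcal L_\infty$ string stability is of order $R^{-(n-1)/2}$ for time-varying protocols, and of order $R^{-(n-2)/2}$ for protocols that are time-invariant in the error coordinates. Thus independent design is sound for time-invariant double integrators, even though the platoon need not be contracting. With a third state or with time-varying gains, no fixed ratio is safe for all $R$. An explicit two-vehicle example shows that the bottom-up criterion of Monteil, Russo and Shorten needs an additional hypothesis.

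## 1 Introduction

A platoon is $\mathcal L_\infty$ string stable if the peak errors of its vehicles are bounded in terms of the initial errors and the peak disturbances, uniformly in the number of vehicles. When vehicles come from different manufacturers, one would like to obtain this property *bottom-up*: each vehicle is tested alone, and any string of vehicles that pass is string stable.

Monteil, Russo and Shorten [MRS] proposed such a test for nonlinear bidirectional platoons. Each vehicle chooses a metric and checks that, in this metric, its contraction rate dominates its sensitivity to its neighbors. The neighbors, however, are certified in other metrics. We determine how much of this mismatch the test can tolerate.

### Literature review

The stability notion used here is that of [BJ]. For linear time-invariant vehicles, decentralized tests can be posed frequency by frequency, see e.g. [LV]. A frequency weight applied to both the input and the output of a vehicle then cancels. For nonlinear systems, scalable conditions have been obtained from small-gain arguments [BK] and from contraction [MRS, SDMF, XRM].

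Theorem 1 of [MRS] uses a common metric and is not in question here. Corollary 1 of [MRS] lets each double integrator choose its own coordinate change $T_i$, and bounds off-diagonal blocks of the form $T_i(\cdot)T_i^{-1}$. The Jacobian of the transformed platoon has blocks $T_i(\cdot)T_{i\pm1}^{-1}$, so the proof applies when the $T_i$ coincide. Conditions of the same form are used for integral control in [SDMF]. The blocks $T_i(\cdot)T_j^{-1}$ do appear in [XRM, Proposition 3], where the test for a vehicle therefore depends on the metrics of its neighbors.

We borrow two ideas from robust control. First, time-varying gains can move energy between frequencies and so defeat frequency-dependent scalings [Sh, PT]. Second, comparing a time-invariant system with its own time shifts gives extra inequalities. This is the mechanism of O'Shea–Zames–Falb multipliers [OS, ZF]; see [KSu] for dynamic operators. Such multipliers are known not to preserve incremental properties in general [KSa, HDC].

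### Contribution of this paper

(i) We prove sufficient conditions for string stability under metric mismatch, and construct examples showing that they are sharp up to constants for every order $n\ge2$. Time invariance lowers the exponent of $R$ by exactly the amount that one state raises it.

(ii) For time-invariant double integrators with uniformly bounded metrics, no compatibility condition between the metrics is needed. This cannot be obtained by showing that the platoon is contracting, because it need not be.

(iii) We give a counterexample to [MRS, Corollary 1] with constant reference speed and arbitrarily small coupling ratio.

## 2 Notation and problem formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the induced matrix norm, and $\mu_2(A)=\lambda_{\max}((A+A^T)/2)$. Also $D=d/dt$, $\mathsf j=\sqrt{-1}$, and
$$z[p]=[p,\dot p,\dots,p^{(n-1)}]^T,\qquad \Pi(s)=[1,s,\dots,s^{n-1}]^T .$$
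The pair $(F,B)$ describes a chain of $n$ integrators, so that $Dz[p]=Fz[p]+Bp^{(n)}$.

### 2.2 System description

Let $q_i$ be the position of vehicle $i$ and $\delta_{i,0}$ its desired distance from the leader. Put $p_i=q_i-q_0+\delta_{i,0}$ and $z_i=z[p_i]$. For $i=1,\dots,N$,
$$
\begin{aligned}
\dot z_i&=Fz_i+B(u_i+d_i),\\
u_i&=h_{i,i-1}(t,z_{i-1},z_i)+\varepsilon_ih_{i,i+1}(t,z_{i+1},z_i)+h_i^{(0)}(t,z_i).
\end{aligned}\tag{1}
$$
The couplings are smooth and scalar, $0\le\varepsilon_i\le1$, $z_0=z_{N+1}=0$ and $h_{N,N+1}=0$. The disturbance $d_i$ is piecewise continuous. It includes $-q_0^{(n)}$ unless this term is cancelled by feed-forward. The case $n=2$ is the model of [MRS, Corollary 1], and $n=3$ covers vehicles with actuator lag.

The protocol is *time-invariant* if the couplings in (1) do not depend on $t$. For $n=2$ this covers fixed functions of relative positions and speeds under any reference speed, such as the $\tanh$ protocol of [MRS]. If the reference speed is constant, they may also depend on absolute speeds.

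The test asks vehicle $i$ for a nonsingular real matrix $\Theta_i$ and constants $c_i\neq0$, $\bar J_i>0$ such that:

- **C1.** Each coupling vanishes when its state arguments vanish.
- **C2.** For all $t$, all states and $j=i\pm1$,
$$\mu_2\Big(\Theta_i\Big(F+B\frac{\partial u_i}{\partial z_i}\Big)\Theta_i^{-1}\Big)\le-c_i^2,\qquad \Big\|\Theta_iB\frac{\partial h_{i,j}}{\partial z_j}\Theta_i^{-1}\Big\|_2\le\bar J_i .$$
- **C3.** $(1+\varepsilon_i)\bar J_i\le\rho\,c_i^2$.

We call $\rho$ the *coupling ratio*. The test of [MRS] is the case $n=2$, $\rho<1$, with common $c$ and $\bar J$ and
$$\Theta_i=T_i=\begin{bmatrix}1&\alpha_i\\0&1\end{bmatrix},\qquad\alpha_i>0.$$

Multiplying $\Theta_i$ by a scalar does not affect the test. We normalize it so that
$$|1+\mathsf j\sigma_i\omega|^{n-1}\le|\Theta_i\Pi(\mathsf j\omega)|\le\kappa\,|1+\mathsf j\sigma_i\omega|^{n-1}\qquad(\omega\in\mathbb R),\tag{2}$$
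for some *time scale* $\sigma_i>0$ and *distortion* $\kappa\ge1$. Every nonsingular matrix admits such a normalization. For $n=2$ one can always take $\kappa=1$, since $|\Theta\Pi(\mathsf j\omega)|^2=|\Theta e_1|^2+\omega^2|\Theta e_2|^2$. For $T_i$ this gives $\sigma_i=\sqrt{1+\alpha_i^2}$.

The platoon has *mismatch* at most $R\ge1$ if
$$R^{-1}\le\sigma_{i+1}/\sigma_i\le R\qquad(1\le i<N).\tag{3}$$

Throughout, the certificates are *uniformly bounded*: one number $M\ge1$, independent of $i$ and $N$, bounds $\|\Theta_i^{\pm1}\|_2$, $\sigma_i^{\pm1}$ and $c_i^{\pm2}$. This is automatic when there are finitely many vehicle types.

### 2.3 Control goals

**Definition 1** ([BJ, MRS]). A family of platoons (1) is *$\mathcal L_\infty$ string stable* if there are $\beta_1\in\mathcal{KL}$ and $\beta_2\in\mathcal K$, common to the family, such that all solutions satisfy
$$\max_i|z_i(t)|\le\beta_1\big(\max_i|z_i(0)|,t\big)+\beta_2\big(\max_i\|d_i\|_{\mathcal L_\infty}\big),\qquad t\ge0 .$$

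Fix $n$, $\kappa$ and $R$. The *critical ratio* $\rho_{\rm tv}$ is the supremum of those $\rho\in(0,1)$ for which every family satisfying C1–C3, (2) and (3) is $\mathcal L_\infty$ string stable. The critical ratio $\rho_{\rm ti}$ is defined in the same way for time-invariant protocols. Our goal is to determine both.

## 3 Results

We begin with the sufficient conditions.

**Theorem 1.** *Let $n\ge2$ and assume C1–C3, (2) and (3), with certificates bounded by $M$. Suppose that either*

1. *$\kappa^2\rho^2R^{n-1}<1$, or*
2. *the protocol is time-invariant and $\kappa^2\rho^2R^{n-2}<1$.*

*Then there are $C,\lambda>0$, depending only on $n,M,\kappa,\rho,R$, such that*
$$\max_i|z_i(t)|\le Ce^{-\lambda t}\max_i|z_i(0)|+C\max_i\|d_i\|_{\mathcal L_\infty},\qquad t\ge0.\tag{4}$$

*Proof.* See Appendix B. ∎

Neither exponent can be improved.

**Theorem 2.** *Let $0<\rho<1$ and $R\ge1$. Suppose that either*

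1. *$n\ge2$ and $\rho^2R^{n-1}\ge160^n$, or*
2. *$n\ge3$ and $\rho^2R^{n-2}\ge160^n$.*

*Then there are two vehicle types, each coupled to the leader and to one neighbor, that satisfy C1–C3 with common $c$ and $\bar J$, and satisfy (2) with $\kappa^2=4/3$ and time scales $1$ and $R$. In case 2 both are time-invariant. Platoons of either type alone are $\mathcal L_\infty$ string stable, but with zero disturbances:*

*(a) a bidirectional platoon with one vehicle of each type has a solution with $\max_i|z_i(t)|\ge e^{t/R}$ for all $t\ge0$;*

*(b) in the predecessor-follower platoon with alternating types, there are initial errors bounded independently of $N$ for which $\max_i\sup_t|z_i(t)|\ge e^{aN}$, for some $a>0$ and all large $N$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *For $n\ge2$, $\kappa^2\ge4/3$ and $R\ge1$,*
$$\frac1\kappa\le R^{(n-1)/2}\rho_{\rm tv}\le160^{n/2},\qquad \frac1\kappa\le R^{(n-2)/2}\rho_{\rm ti}\le160^{n/2}.$$

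*Proof.* Theorem 1 gives the lower bounds. Each upper bound follows either from Theorem 2 or from the fact that the critical ratios are at most one. ∎

For time-invariant double integrators the mismatch drops out, with no loss in the constant.

**Corollary 2.** *Let $n=2$. A time-invariant protocol satisfying C1–C3 with $\rho<1$ and uniformly bounded certificates satisfies (4), however the $\Theta_i$ are chosen.*

*Proof.* Normalize so that $\kappa=1$ and apply case 2 of Theorem 1. ∎

**Remark 1.** For time-invariant protocols with bounded $\alpha_i$, Corollary 2 establishes the string stability asserted in [MRS, Corollary 1]. We do not recover the explicit gain and rate stated there.

**Remark 2.** The value $1$ in Corollary 2 cannot be increased. The law $(1+D)^2p_i=r(1+D)p_{i-1}+d_i$, with $\Theta z[p]=[\eta p,\;p+\dot p]^T$, passes the test with $\rho=r/(1-\eta/2)$ for any $\eta\in(0,1)$. A constant $d_1$ produces the steady state $p_i=r^{i-1}d_1$, which is unbounded in $i$ if $r>1$.

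The last result uses exactly the metrics of [MRS].

**Theorem 3.** *For every $\rho\in(0,1)$ and $\bar v>0$ there are two protocols for a pair of double integrators that pass the test with $\Theta_i=T_i$, common $c$ and $\bar J$, and coupling ratio $\rho$, and behave as follows.*

*(a) The first has gains scheduled on position. At the constant reference speed $\bar v$, its desired configuration is Lyapunov unstable.*

*(b) The second has gains scheduled on speed. It satisfies (4) at every constant reference speed. For the reference speed $\bar v+\cos t$, its desired configuration is unstable even with exact feed-forward.*

*(c) At the constant reference speed $\bar v$, the second protocol has an unstable periodic response to a sinusoidal disturbance. In particular, it is not contracting in any norm.*

*Proof.* See Section 4. ∎

## 4 Validation on an explicit design

Let $R$ be large, $\gamma=1/R$ and $r=3\sqrt\gamma$. Put $\psi(w)=\ell\tanh(w/\ell)$, with $\ell>0$ chosen below. With $\varepsilon_1=1$ and $h_{1,0}=0$, set
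$$
\begin{aligned}
u_1&=-(1+\gamma^2)p_1-2\gamma\dot p_1+\gamma r\,g_1\,\psi(p_2-p_1),\\
u_2&=-\gamma^2p_2-2\gamma\dot p_2+\gamma^2r\,g_2\,\psi\big(p_1-p_2+R(\dot p_1-\dot p_2)\big).
\end{aligned}\tag{5}
$$
The linear terms are the leader couplings. The two protocols use, respectively,
$$g_i=\cos\big((q_i+\delta_{i,0})/\bar v\big)\qquad\text{and}\qquad g_i=S(\dot q_i-\bar v),$$
where $S$ is smooth, $S(x)=x$ on $[-1,1]$, $|S|\le2$ and $|S'|\le1$. In both cases the neighbor couplings are fixed functions of the positions and speeds of the two vehicles, as [MRS] requires. Condition C1 holds because $\psi(0)=0$.

**The test.** Take $\alpha_1=\gamma$ and $\alpha_2=R$, so that $\sigma_2/\sigma_1=R$. In the coordinates $T_iz_i$, the linear parts are
$$\begin{bmatrix}-\gamma-\gamma^3&1-\gamma^2+\gamma^4\\-1-\gamma^2&-\gamma+\gamma^3\end{bmatrix},\qquad\begin{bmatrix}-\gamma&0\\-\gamma^2&-\gamma\end{bmatrix}.$$
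Both have measure $-\gamma+O(\gamma^2)$. The off-diagonal blocks in C2 are
$$\gamma rg_1\psi'\begin{bmatrix}\gamma\\1\end{bmatrix}\begin{bmatrix}1&-\gamma\end{bmatrix},\qquad \gamma rg_2\psi'\begin{bmatrix}1\\\gamma\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix},$$
and have norm at most $\bar J=3\gamma r$.

Each neighbor coupling adds two terms to the diagonal block. One is the negative of the block just displayed. The other comes from differentiating $g_i$; since $|\psi|\le\ell$, it has norm at most $\gamma^2$ once $\ell$ is small. For large $R$ we can therefore take $c^2=\gamma/2$. The coupling ratio is $2\bar J/c^2=12r=36/\sqrt R$, which is eventually below $\rho$.

**Instability.** Consider the first protocol with $q_0=\bar vt$, or the second with $\dot q_0=\bar v+\cos t$ and feed-forward. In both cases $d=0$, the error system is smooth and $2\pi$-periodic, and $g_i=\cos t$ at zero error. Its linearization is
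$$
\begin{aligned}
\ddot p_1+2\gamma\dot p_1+(1+\gamma^2)p_1&=\gamma r\cos t\,(p_2-p_1),\\
(1+RD)^2p_2&=r\cos t\,(1+RD)(p_1-p_2).
\end{aligned}
$$
Introduce $x=(a,b,P,Y)$ by the periodic change of variables
$$p_1=a\sin t+b\cos t,\quad \dot p_1=a\cos t-b\sin t,\quad P=\sqrt\gamma\,p_2,\quad Y=\sqrt\gamma\,(p_2+R\dot p_2).$$
Up to terms $O(\gamma^{3/2})|x|$,
$$
\begin{aligned}
\dot a&=\gamma(3P\cos t-2\dot p_1)\cos t,&\dot P&=\gamma(Y-P),\\
\dot b&=-\gamma(3P\cos t-2\dot p_1)\sin t,&\dot Y&=\gamma(3\dot p_1\cos t-Y).
\end{aligned}
$$
Integration over one period gives the monodromy matrix $\Phi=I+2\pi\gamma\bar A+O(\gamma^{3/2})$, where
$$\bar A=\begin{bmatrix}-1&0&3/2&0\\0&-1&0&0\\0&0&-1&1\\3/2&0&0&-1\end{bmatrix}.$$
The matrix $\bar A$ has the eigenvalue $(9/4)^{1/3}-1>0$. Since $(\Phi-I)/(2\pi\gamma)\to\bar A$, the matrix $\Phi$ has an eigenvalue of modulus greater than one for large $R$. The origin is then an unstable fixed point of the nonlinear period map. This proves (a) and the instability in (b).

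At a constant reference speed the second protocol is time-invariant, so Corollary 2 gives the rest of (b).

For (c), observe that $p_1=p_2=\sin t$ annihilates the neighbor couplings, and so solves (1) for suitable sinusoidal $d_1,d_2$. Deviations from this solution obey the periodic error system of (b), which is unstable. ∎

**Remark 3.** Regard $r$ in (5) as a free gain. The true off-diagonal blocks $T_iB(\partial h_{i,j}/\partial z_j)T_j^{-1}$ both have maximal norm of order $r$, while the contraction rate is of order $1/R$. A dominance test on these blocks, as in [XRM], requires $r=O(1/R)$. Theorem 1 allows $r$ of order $R^{-1/2}$, and the example shows that this order is optimal. In the time-invariant case it allows $r$ of order one.

## 5 Conclusions

We determined, up to constants depending on the order and the distortion, the coupling ratio at which vehicle-by-vehicle contraction tests guarantee $\mathcal L_\infty$ string stability. Among integrator chains of order at least two, only time-invariant double integrators can be certified with no agreement on the metrics. Otherwise a specification must also limit the ratio of adjacent time scales. The constant $160^n$ has not been optimized. The exact constants, non-Euclidean metrics, and controllers with internal states remain open.

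## Appendix

## A Mathematical tools

Fix $0<\lambda\le1/(4M)$. For signals vanishing on $(-\infty,-1]$, put
$$\|f\|_T^2=\int_{-\infty}^Te^{2\lambda t}|f(t)|^2dt,$$
and write $\|f\|$ when $T=\infty$. By Parseval's identity and causality, a proper rational filter $G$ with poles in $\operatorname{Re}s<-\lambda$ satisfies
$$\|Gf\|_T\le\sup_\omega|G(\mathsf j\omega-\lambda)|\,\|f\|_T.\tag{A.1}$$

For a fixed vehicle $i$, write $|z|_i=|\Theta_iz|$, $\rho_-=\bar J_i/c_i^2$ and $\rho_+=\varepsilon_i\rho_-$. Then $\rho_-+\rho_+\le\rho$. The first lemma is the standard matrix measure estimate [DH].

**Lemma 1.** *Regard $z_{i\pm1}$ and $d_i$ as inputs of vehicle $i$. Under C2, the differences $\Delta$ between two solutions and between their inputs satisfy*
$$|\Delta z_i(t)|_i\le e^{-c_i^2(t-t_0)}|\Delta z_i(t_0)|_i+\int_{t_0}^tc_i^2e^{-c_i^2(t-s)}U(s)\,ds,$$
*where $U=\rho_-|\Delta z_{i-1}|_i+\rho_+|\Delta z_{i+1}|_i+M^2|\Delta d_i|$.*

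*Proof.* Change the arguments of $u_i$ one at a time and integrate the Jacobians along segments. Convexity of $\mu_2$ and C2 bound the upper Dini derivative of $|\Delta z_i|_i$ by $-c_i^2|\Delta z_i|_i+c_i^2U$. Integrate this inequality. ∎

Together with C1 and Gronwall's inequality, Lemma 1 shows that solutions of (1) exist for all $t\ge0$.

The second lemma is the recursion for an exponentially weighted variance. For $\sigma>0$ let
$$\mathcal Af(t)=\int_0^\infty\sigma^{-1}e^{-\tau/\sigma}f(t-\tau)\,d\tau,\qquad Hf=f-\mathcal Af.$$

**Lemma 2.** *Let $2\lambda\sigma<1$, and let $f$ be a piecewise continuous vector signal vanishing on $(-\infty,-1]$. Then, with both sides possibly infinite,*
$$\int_0^\infty\sigma^{-1}e^{-\tau/\sigma}\|f-f(\cdot-\tau)\|^2d\tau=\Big(1+\frac1{1-2\lambda\sigma}\Big)\|Hf\|^2 .$$

*Proof.* At each $t$, the weighted average of $|f(t)-f(t-\tau)|^2$ equals $|Hf|^2+V$, where $V=\mathcal A(|f|^2)-|\mathcal Af|^2$. From $\sigma D\mathcal Af=f-\mathcal Af$ we get
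$$\sigma\dot V=|f|^2-\mathcal A(|f|^2)-2(\mathcal Af)^T(f-\mathcal Af)=|Hf|^2-V.$$
Hence $V=\mathcal A(|Hf|^2)$. Multiply by $e^{2\lambda t}$, integrate, and use Tonelli's theorem. ∎

## B Proofs of the technical results

### Proof of Theorem 1

Let $m=0$ in case 1 and $m=1$ in case 2. Put
$$\nu=n-1-m,\qquad L_i=D^m(1+\sigma_iD)^\nu.$$
The hypothesis is $\kappa\rho R^{\nu/2}<1$. Fix $\kappa'>\kappa$ with $\kappa'\rho R^{\nu/2}<1$. Below, $\lambda$ is sufficiently small, and $\lambda$ and all constants $C$ depend only on $n,M,\kappa,\rho,R$.

Let $\mathcal S$ be the set of $C^{n-2}$ functions that vanish on $(-\infty,-1]$ and whose derivative of order $n-2$ is piecewise $C^1$. Extend the couplings to $t<0$ by their values at $t=0$, and the disturbances by zero.

**Step 1: one vehicle.** Drive vehicle $i$ with neighbor signals $p_\pm\in\mathcal S$ and a disturbance $d$. Let $y\in\mathcal S$ be its response from rest. We claim that, for every $T\ge0$,
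$$\|L_iy\|_T\le\kappa'\big(\rho_-\|L_ip_-\|_T+\rho_+\|L_ip_+\|_T\big)+C\|d\|_T.\tag{B.1}$$

After time $T$, replace $d$ by zero and continue $p_\pm$ as solutions of $L_ip_\pm=0$. This equation has order $n-1$, so the continuations can be taken in $\mathcal S$. By causality $y$ is unchanged up to time $T$. It suffices to prove (B.1) with untruncated norms for these inputs.

Lemma 1 and (A.1) give, for any two responses from rest,
$$(1-\lambda M)\|\Theta_i\Delta z[y]\|\le\sum_\pm\rho_\pm\|\Theta_i\Delta z[p_\pm]\|+M^2\|\Delta d\|.\tag{B.2}$$

If $m=0$, compare with the zero solution. If $m=1$, compare with the same signals delayed by $\tau$, which form a solution by time invariance. Then take the $L^2$ norm of (B.2) in $\tau$ with weight $\sigma_i^{-1}e^{-\tau/\sigma_i}$, and apply Minkowski's inequality and Lemma 2 with $\sigma=\sigma_i$. The factor in Lemma 2 is common to all terms and cancels. Since $H$ commutes with differentiation, in both cases
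$$(1-\lambda M)\|\Theta_iz[H^my]\|\le\sum_\pm\rho_\pm\|\Theta_iz[H^mp_\pm]\|+C\|d\|.\tag{B.3}$$

Because $(1+\sigma_iD)H=\sigma_iD$, we have
$$(1+\sigma_iD)^{n-1}H^m=\sigma_i^mL_i.\tag{B.4}$$
Thus $H^mp_\pm$ is a polynomial times $e^{-t/\sigma_i}$ for $t>T$. The right side of (B.3) is finite, and hence so is the left.

The function $\Theta_i\Pi(s)/(1+\sigma_is)^{n-1}$ is proper and has its only pole at $-1/\sigma_i$. Its derivative is bounded by some $C_1=C_1(n,M)$ on the strip $-1/(4M)\le\operatorname{Re}s\le0$. By (2), its norm on the line $\operatorname{Re}s=-\lambda$ lies in $[1-C_1\lambda,\ \kappa+C_1\lambda]$. For $g\in\mathcal S$ with $\|z[g]\|<\infty$, Parseval's identity therefore gives
$$(1-C_1\lambda)\|(1+\sigma_iD)^{n-1}g\|\le\|\Theta_iz[g]\|\le(\kappa+C_1\lambda)\|(1+\sigma_iD)^{n-1}g\|.$$
Apply this to the three signals in (B.3) and use (B.4). We obtain (B.1) as soon as $\kappa+C_1\lambda\le\kappa'(1-C_1\lambda)(1-\lambda M)$.

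**Step 2: initial conditions.** Take a solution of (1) and put
$$Z=\max_i|z_i(0)|,\qquad E=Z+e^{\lambda T}\max_i\|d_i\|_{\mathcal L_\infty}.$$
Extend each $p_i$ to $t<0$ by its Taylor polynomial of degree $n-1$, multiplied by a fixed smooth cutoff that vanishes for $t\le-1$ and equals one near $0$. Then $p_i\in\mathcal S$ and $|z_i|\le CZ$ on $[-1,0]$.

Let $y_i$ be the response from rest to $p_{i\pm1}$ and $d_i$. By Lemma 1, $|z[y_i]|\le CZ$ on $[-1,0]$. For $t\ge0$, $y_i$ and $p_i$ solve the same equation with the same inputs, so $|z[y_i-p_i](t)|\le CZe^{-t/M}$. Hence $\|z[y_i-p_i]\|\le CZ$. Since also $\|d_i\|_T\le CE$, (B.1) yields
$$\|L_ip_i\|_T\le\kappa'\rho\max_{j=i\pm1}\|L_ip_j\|_T+CE,\tag{B.5}$$
where $p_0=p_{N+1}=0$.

**Step 3: the string.** Applying (A.1) $\nu$ times to the filter $(1+\sigma_is)/(1+\sigma_js)$ gives
$$\|L_ip_j\|_T\le(1-\lambda M)^{-\nu}\max\{1,\sigma_i/\sigma_j\}^\nu\,\|L_jp_j\|_T.$$
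Set $a_i=\sigma_i^{-\nu/2}\|L_ip_i\|_T$, which is finite. For adjacent vehicles, (3) gives $(\sigma_j/\sigma_i)^{1/2}\max\{1,\sigma_i/\sigma_j\}\le R^{1/2}$. Thus
$$\max_ia_i\le\kappa'\rho R^{\nu/2}(1-\lambda M)^{-\nu}\max_ia_i+CE.$$
For small $\lambda$ the coefficient on the right is less than one, so $\max_ia_i\le CE$. By (A.1) with the filters $s^{k-m}/(1+\sigma_is)^\nu$,
$$\|p_i^{(k)}\|_T\le CE\qquad(m\le k\le n-1).\tag{B.6}$$

In case 2 it remains to bound the positions. Steps 1 and 2 are also valid with $m=0$, so (B.5) holds with $(1+\sigma_iD)^{n-1}$ in place of $L_i$. Expand this operator and bound all derivative terms by (B.6). This leaves
$$\max_i\|p_i\|_T\le\kappa'\rho\max_i\|p_i\|_T+CE,$$
and $\kappa'\rho<1$. In both cases, therefore, $\max_i\|z_i\|_T\le CE$.

**Step 4: peaks.** Apply Lemma 1 on $[0,T]$, comparing with the zero solution. Step 3 gives $\|U\|_T\le CE$. By the Cauchy–Schwarz inequality,
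$$|z_i(T)|_i\le e^{-c_i^2T}|z_i(0)|_i+\frac{c_i^2\,e^{-\lambda T}}{\sqrt{2(c_i^2-\lambda)}}\|U\|_T\le Ce^{-\lambda T}E.$$
This is (4). ∎

### Proof of Theorem 2

A fast vehicle turns the drift of a slow vehicle into an oscillation. The slow vehicle differentiates this oscillation and rectifies it into a larger drift.

Put $\gamma=1/R$ and $r=\rho/6$. Either hypothesis implies $R\ge160$.

**Step 1: the two types.** Let $p$ be the position error of a vehicle and $\tilde p$ that of the neighbor it listens to. The closed loops are
$$
\begin{aligned}
\text{fast:}\quad&\big((D+\gamma)^2+1\big)(1+D)^{n-2}p=\gamma\,\varphi_f\big(t,(1+D)^{n-2}(\tilde p-p)\big),\\
\text{slow:}\quad&(1+RD)^np=\varphi_s\big((1+RD)^{n-1}(\tilde p-p)\big).
\end{aligned}
$$
Solving for $p^{(n)}$ puts them in the form (1), with linear leader couplings. We take $\varphi_s(w)=r(\sqrt{1+w^2}-1)$. The smooth function $\varphi_f$ is chosen in Step 3, with $\varphi_f(t,0)=0$ and $|\partial_w\varphi_f|\le r$.

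For the slow type, define $x=\Theta_sz[p]$ by $x_k=2^{-(n-1-k)}(1+RD)^kp$ for $0\le k\le n-1$. Then
$$\dot x_k=\gamma(-x_k+x_{k+1}/2)\quad(k\le n-2),\qquad\dot x_{n-1}=\gamma(-x_{n-1}+\varphi_s).$$

For the fast type, define $x=\Theta_fz[p]$ by $x_k=(\gamma/2)^{n-2-k}(1+D)^kp$ for $0\le k\le n-2$, and $x_{n-1}=(D+\gamma)x_{n-2}$. Then
$$
\begin{aligned}
\dot x_k&=-x_k+(\gamma/2)x_{k+1}\quad(k\le n-3),\\
\dot x_{n-2}&=-\gamma x_{n-2}+x_{n-1},\\
\dot x_{n-1}&=-x_{n-2}-\gamma x_{n-1}+\gamma\varphi_f.
\end{aligned}
$$

For both types the linear part has measure at most $-\gamma/2$, and the argument of $\varphi$ is a single coordinate of $\Theta(z[\tilde p]-z[p])$. So C2 holds with $c^2=\gamma(1/2-r)$ and $\bar J=\gamma r$. Condition C3 follows from $2\bar J/c^2\le6r=\rho$.

Summing the squared coordinates gives (2) with $\kappa^2=4/3$, $\sigma_s=R$ and $\sigma_f=1$. A platoon of a single type has a common metric, so it is string stable by [MRS, Theorem 1].

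**Step 2: the slow response to a growing oscillation.** Let $p_f(t)=e^{\gamma t}\sin(t-\theta)$, with $\theta$ chosen so that
$$(1+RD)^{n-1}p_f=Qe^{\gamma t}\sin t,\qquad Q=|2+\mathsf jR|^{n-1}\ge R^{n-1}.$$
Put $Y_0=rQ/\pi$ and $b=2^{-n-1}Y_0$. Since $160^n\ge1600\cdot4^n$, the hypotheses give
$$rb\ge2^{n+2}\ \text{ in case 1},\qquad r\gamma b\ge2^{n+2}\ \text{ in case 2}.\tag{B.7}$$
In particular $Y_0\ge b\ge2$.

Let $p_s$ be the response of the slow vehicle to $p_f$ on $t\ge0$. Write $\xi_k=(1+RD)^kp_s=e^{\gamma t}X_k$, and choose the initial state $X_k(0)=2^{-(n-1-k)}Y_0$. With $Y=X_{n-1}$,
$$R\dot X_k=-2X_k+X_{k+1}\quad(k\le n-2),\qquad R\dot Y=-2Y+rQ|\sin t|+\epsilon(t).$$
Here $|\epsilon|\le r(1+|Y|)$, because $\big|\varphi_s(w)-r|w|\big|\le r$.

The function $G(t)=\int_0^t(|\sin s|-2/\pi)\,ds$ satisfies $|G|\le1$, and
$$Y(t)-Y_0=\gamma\int_0^te^{-2\gamma(t-s)}\big(\pi Y_0\dot G(s)+\epsilon(s)\big)\,ds.$$
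Integrate the first term by parts. On any interval $[0,T]$, the maximum $\Omega$ of $|Y-Y_0|$ then satisfies
$$\Omega\le2\pi\gamma Y_0+(1+Y_0+\Omega)/12.$$
Since $\gamma\le1/160$ and $Y_0\ge2$, this gives $\Omega\le Y_0/5$. Downward induction on $k$ now shows that
$$\tfrac45\le\frac{X_k(t)}{2^{-(n-1-k)}Y_0}\le\tfrac65\qquad(t\ge0).$$
Using $\dot\xi_k=\gamma(\xi_{k+1}-\xi_k)$, we obtain
$$\xi_k\ge be^{\gamma t},\qquad\dot\xi_k\ge\gamma be^{\gamma t}\qquad(0\le k\le n-2).\tag{B.8}$$

Finally, $1+D=(1-\gamma)+\gamma(1+RD)$. Hence $(1+D)^{n-2}p_s$ is a convex combination of $\xi_0,\dots,\xi_{n-2}$, and it also obeys (B.8).

**Step 3: closing the loop.** Put $\zeta=(1+D)^{n-2}p_f$ and $w=(1+D)^{n-2}(p_s-p_f)$. Each of $|\zeta|,|\dot\zeta|,|\ddot\zeta|$ is at most $2^{n-1}e^{\gamma t}$, so
$$w\ge(b-2^{n-1})e^{\gamma t},\qquad\dot w\ge(\gamma b-2^{n-1})e^{\gamma t}.\tag{B.9}$$
Since $(2\gamma+\mathsf j)^2+1=4\gamma(\gamma+\mathsf j)$, the signal $p_f$ solves the fast equation with neighbor $p_s$ exactly when
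$$\varphi_f(t,w(t))=4\dot\zeta(t).\tag{B.10}$$

In case 1, take $\varphi_f(t,x)=g(t)x$ with $g=4\dot\zeta/w$. This gain is smooth, and $|g|\le r$ by (B.7) and (B.9).

In case 2, (B.7) and (B.9) show that $w$ is a diffeomorphism from $[0,\infty)$ onto $[w_0,\infty)$, with $w_0>0$. Define $\phi$ on this half-line by $\phi(w(t))=4\dot\zeta(t)$. Then
$$|\phi'|\le\frac{2^{n+1}}{\gamma b-2^{n-1}}\le\frac{2r}3,\qquad\frac{|\phi(x)|}{x}\le\frac{2^{n+1}}{b-2^{n-1}}\le\frac{2\gamma r}3.$$
Let $\chi$ be smooth, equal to $0$ on $(-\infty,5/4]$ and to $1$ on $[2,\infty)$, with $0\le\chi'\le2$. Put $\varphi_f(x)=\chi(x/w_0)\phi(x)$, extended by zero. This function is smooth and time-invariant, and
$$|\varphi_f'|\le\tfrac{2r}3(1+4\gamma)\le r.$$
Equation (B.10) holds from the time at which $w=2w_0$, and we move the time origin there.

In both cases the pair $(p_f,p_s)$ solves the mutually coupled equations for $t\ge0$, with
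$$p_s(t)\ge e^{\gamma t},\qquad|z[p_f](t)|+|z[p_s](t)|\le Ce^{\gamma t}.$$
Let vehicle 1 be fast, with $h_{1,0}=0$ and $\varepsilon_1=1$, and let vehicle 2 be slow. This proves (a).

**Step 4: the alternating string.** Let odd vehicles be fast and even vehicles slow, each listening to its predecessor. As in [FS], we examine the string before the effect of its boundary arrives.

For $i\ge0$, put $z_i^*=z[p_f]$ if $i$ is odd and $z_i^*=z[p_s]$ if $i$ is even. Start from $z_i(0)=z_i^*(0)$ for $i\ge1$. The differences $e_i=z_i-z_i^*$ satisfy $|e_0(t)|\le Ce^{\gamma t}$. By Lemma 1,
$$|e_i(t)|\le L\int_0^t|e_{i-1}(s)|\,ds\qquad(i\ge1),$$
with $L$ independent of $i$ and $N$. Hence $|e_i(t)|\le Ce^{\gamma t}(Lt)^i/i!$.

At $t_i=i/(2eL)$ we have $(Lt_i)^i/i!\le2^{-i}$. For even $i$, therefore,
$$|z_i(t_i)|\ge(1-C2^{-i})\,e^{\gamma i/(2eL)}.$$
Taking the largest even $i\le N$ proves (b). ∎

## References

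[BJ] B. Besselink, K. H. Johansson. String stability and a delay-based spacing policy for vehicle platoons subject to disturbances. *IEEE Trans. Automat. Control* 62 (2017).

[BK] B. Besselink, S. Knorn. Scalable input-to-state stability for performance analysis of large-scale networks. *IEEE Control Syst. Lett.* 2 (2018).

[DH] C. A. Desoer, H. Haneda. The measure of a matrix as a tool to analyze computer algorithms for circuit analysis. *IEEE Trans. Circuit Theory* 19 (1972).

[FS] A. Farnam, A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.

[HDC] W. P. Heath, S. Das, J. Carrasco. Multipliers for forced Lurye systems with slope-restricted nonlinearities. arXiv:2512.24453.

[KSa] V. V. Kulkarni, M. G. Safonov. Incremental positivity nonpreservation by stability multipliers. *IEEE Trans. Automat. Control* 47 (2002).

[KSu] S. Z. Khong, L. Su. On the necessity and sufficiency of the Zames–Falb multipliers for bounded operators. arXiv:2009.13571.

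[LV] I. Lestas, G. Vinnicombe. Scalability in heterogeneous vehicle platoons. *Proc. American Control Conference* (2007).

[MRS] J. Monteil, G. Russo, R. Shorten. On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems. *Automatica* 105 (2019), 198–205. Statements are cited from arXiv:1801.07564.

[OS] R. P. O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. *IEEE Trans. Automat. Control* 12 (1967).

[PT] K. Poolla, A. Tikku. Robust performance against time-varying structured perturbations. *IEEE Trans. Automat. Control* 40 (1995).

[SDMF] G. F. Silva, A. Donaire, A. McFadyen, J. Ford. String stable integral control design for vehicle platoons with disturbances. arXiv:2002.09666.

[Sh] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control* 39 (1994).

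[XRM] S. Xie, G. Russo, R. H. Middleton. Scalability in nonlinear network systems affected by delays and disturbances. arXiv:2006.07422.

[ZF] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6 (1968).
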